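# On manifolds of tensors of fixed unfolding ranks beyond tree formats

Claude

*Autonomous unpublished manuscript*

**Abstract** Holtz, Rohwedder and Schneider (Numer Math 120:701–731, 2012) proved that fixing the ranks of the $d-1$ canonical unfoldings of a tensor yields an embedded manifold, parametrized by gauged TT components. This has since been extended to all tree formats, that is, to families of unfoldings no two of which cross. Here we allow crossings. For an arbitrary family, we parametrize the fixed-rank set near every regular tensor. Regularity requires equal ranks for crossing unfoldings and an open condition on certain slices, and it is void for trees. The parameters are gauged components together with associative algebra structures. This gives an exact criterion for smoothness at regular tensors, dimension formulas and a unique representation of the tangent space. We also obtain a manifold near every injective tensor network on a triangle-free graph, provided the family separates disjoint vertices and edges. In particular, injective PEPS on a rectangular grid locally form the intersection of two TT manifolds. Finally, for mode sizes at least four, all fixed-rank sets of a family are manifolds if and only if the family has no crossing. If there is a crossing, then for suitable ranks and mode sizes (all but four equal to one) every real algebraic singularity defined over the integers occurs, up to a Euclidean factor.

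**Mathematics Subject Classification** 15A69 · 14B05 · 16S80 · 57N35

## 1 Introduction

Numerical methods for high-dimensional problems often replace the space $\mathbb R^{n_1\times\cdots\times n_d}$ by a set of tensors for which certain matrix unfoldings have prescribed ranks. Differential equations and optimization problems are then projected onto the tangent spaces of this set. For this to make sense, the set has to be a manifold, and one needs a description of it without redundant parameters.

For the Tucker format, such a description was given by Koch and Lubich [18]. Holtz, Rohwedder and Schneider [14] treated the TT format [24]. They identified the TT ranks with the ranks of $d-1$ nested unfoldings, represented the tangent space by gauge conditions, and deduced that the tensors of fixed TT rank locally form an embedded manifold of dimension

$$\sum_{i=1}^d r_{i-1}n_ir_i-\sum_{i=1}^{d-1}r_i^2 .\tag{1}$$

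The extension to the hierarchical format [11], conjectured in [14], is due to Uschmajew and Vandereycken [26], see also [21]. Falcó, Hackbusch and Nouy [8] covered arbitrary dimension trees, and the ideals of the corresponding varieties were recently determined in [15]. All of these results rely on the fact that no two of the unfoldings cross.

Formats with loops have mainly been studied through their parametrizations. Gauge uniqueness for injective networks [23], dimension formulas [2] and quotient manifolds of tensor rings [9,12] are available, although such formats need not be closed [19]. These results concern the image of a contraction map. They do not describe the set defined by the ranks, which may be larger. To our knowledge, it has been open what this set looks like when unfoldings cross, and for which families the manifold theorem holds.

The present paper addresses both questions. After fixing notation in Sect. 2, we extend the local parametrization of [14] to arbitrary families in Sect. 3, Theorem 1. It holds at *regular* tensors, a condition which every tensor satisfies in the tree case. Each connected class of crossing unfoldings contributes one associative algebra, and the fixed-rank set is smooth exactly when the varieties of algebra structures are smooth at these algebras. Regularity requires crossing unfoldings to have equal ranks. Section 4, Theorem 2, allows unequal ranks and treats injective networks on triangle-free graphs under a separation condition on the family. In Sect. 5, Theorem 3, we show that some hypothesis on the tensor is unavoidable: a single crossing produces singular points whenever all $n_i\ge4$, and arbitrary singularities over $\mathbb Z$ for suitable sizes. Section 6 contains examples.

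Several ideas come from other fields. Recovering an associative product from two bracketings of a ternary operation goes back to the theory of quasigroups [1]. The combinatorics of crossing sets is that of [5,6]. Tensors with invertible slices have been related to algebras in the study of minimal border rank [3,17], and smoothness of concise secant varieties is related to Hilbert schemes in [16]. Theorem 3(b) is an instance of "Murphy's law" in the sense of Vakil [27], and uses Mnëv's universality theorem [22] in the form of [20].

## 2 Families of unfoldings: notations and definitions

### 2.1 Fixed-rank sets

Let $D=\{1,\dots,d\}$. For $S\subseteq D$ put $S^c=D\setminus S$ and $V_S=\bigotimes_{i\in S}\mathbb R^{n_i}$. The unfolding $U_{(S)}$ of $U\in V_D$ has the modes in $S$ as row indices and the others as column indices. Its rank is denoted by $\operatorname{rk}_SU$.

Since $S$ and $S^c$ give the same rank, a *family* $\mathcal F$ will be a nonempty set of nonempty subsets of $D\setminus\{d\}$. For positive integers $\underline r=(r_S)_{S\in\mathcal F}$, let

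$$\mathbb M=\mathbb M_{\underline r}(\mathcal F)=\{U\in V_D:\ \operatorname{rk}_SU=r_S\text{ for all }S\in\mathcal F\}.$$

Two sets $S,T$ *cross* if $S\cap T$, $S\setminus T$ and $T\setminus S$ are all nonempty. A family without such a pair is *cross-free*. The TT format corresponds to the cross-free family of the sets $\{1,\dots,i\}$, $i<d$.

### 2.2 Crossing classes and the tree of a family

Join two members of $\mathcal F$ if they cross. A connected component $\mathcal K$ of this graph with at least two members is called a *class*. Its *support* $X=X_{\mathcal K}$ is the union of its members. The *atoms* $B_1,\dots,B_k$ are obtained by grouping those points of $X$ that lie in the same members of $\mathcal K$. Note that $k=k_{\mathcal K}\ge3$.

The class is *ordered* if the atoms can be numbered so that every member is a union of consecutive atoms. We then always use such a numbering. Otherwise the class is *unordered*.

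Let $\mathcal L$ consist of the members of $\mathcal F$ that lie in no class, together with the supports and atoms of all classes.

**Lemma 1**

(a) *A nonempty set $Y$ that crosses no member of a class $\mathcal K$ is disjoint from $X_{\mathcal K}$, contains $X_{\mathcal K}$, or lies in an atom.*

(b) *The family $\mathcal L$ is cross-free. Its maximal members strictly inside $X_{\mathcal K}$ are the atoms of $\mathcal K$, and different classes have different supports.*

*Proof* (a) Suppose that $S\subseteq Y$ for some $S\in\mathcal K$. A member crossing $S$ meets $Y$ and does not contain $Y$, so it lies in $Y$. Connectedness gives $X_{\mathcal K}\subseteq Y$. If there is no such $S$, every member contains $Y$ or is disjoint from it, which gives the other two cases.

(b) By (a), a member of $\mathcal F\setminus\mathcal K$ crosses neither the support nor an atom of $\mathcal K$. The same is clear for members of $\mathcal K$. Thus no $Y\in\mathcal L$ crosses a member of $\mathcal F$, and (a) applied to $Y$ gives the first two assertions. Two different classes with equal support would therefore have equal atoms. By (a), a member of one of them would lie in a single atom, whereas it contains at least two. □

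We regard $\mathcal L\cup\{D\}$ as a tree under inclusion. For a node $t$, let $t^\circ$ be the set of modes in $t$ that belong to no son of $t$. Nodes that are not supports of classes are called *free*.

### 2.3 Regular tensors and algebra structures

Given a class $\mathcal K$, a tensor $U$ can be read as a multilinear map

$$f:V_{B_1}\times\cdots\times V_{B_k}\to V_{X^c}.\tag{2}$$

We call $U\in\mathbb M$ *regular* if the following holds for every class $\mathcal K$.

- The ranks $r_S$, $S\in\mathcal K$, have a common value $\rho=\rho_{\mathcal K}$.
- There are $u_j\in V_{B_j}$ such that each of the $k$ linear maps $f(u_1,\dots,u_{j-1},\,\cdot\,,u_{j+1},\dots,u_k)$ has rank at least $\rho$.

The second condition is open. If $\mathcal F$ is cross-free, every $U\in\mathbb M$ is regular.

Fix $0\neq e\in\mathbb R^\rho$. Let $\mathrm{Ass}_\rho$ be the algebraic set of associative bilinear products on $\mathbb R^\rho$ with unit $e$, and let $\mathrm{Com}_\rho$ be the subset of commutative ones. The choice of $e$ is immaterial up to a linear change of coordinates. We put $\mathcal A_{\mathcal K}=\mathrm{Ass}_{\rho_{\mathcal K}}$ if $\mathcal K$ is ordered, and $\mathcal A_{\mathcal K}=\mathrm{Com}_{\rho_{\mathcal K}}$ otherwise.

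### 2.4 Local isomorphisms

A subset $M$ of a Euclidean space is a *manifold at* $x$ if a neighbourhood of $x$ in $M$ is a smooth embedded submanifold. Maps between subsets are always restrictions of smooth maps defined on ambient neighbourhoods. We write $(M,x)\cong(M',x')$ if there are real-analytic maps of this kind that exchange $x$ and $x'$ and are mutually inverse on neighbourhoods in $M$ and $M'$. We need two standard facts.

**Lemma 2**

(a) *Let $\iota:(M',x')\to(M,x)$ and $\pi:(M,x)\to(M',x')$ be smooth, with $\pi\iota=\mathrm{id}$ on $M'$ near $x'$. If $M$ is a manifold at $x$, then $M'$ is a manifold at $x'$.*

(b) *Let $g$ be smooth and vanish on $M$ near $x$. Let $\psi:(\mathbb R^q,0)\to(M,x)$ be smooth with $\operatorname{im}\psi'(0)=\ker g'(x)$. Then $M$ is a manifold at $x$ with tangent space $\ker g'(x)$, and $\psi$ covers a neighbourhood of $x$ in $M$.*

*Proof* (a) The map $\iota\pi$ is a smooth retraction of $M$ near $x$, so its image is a submanifold [4, Chap. 5]. On this image $\pi$ has the left inverse $\iota$. It is thus an embedding onto a neighbourhood of $x'$ in $M'$.

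(b) Choose a maximal set of components of $g$ with independent differentials at $x$. Locally their zero set is a manifold $\tilde M\supseteq M$ with tangent space $\ker g'(x)$. As a map into $\tilde M$, $\psi$ is a submersion at $0$. Hence $M=\tilde M$ near $x$. □

By (a), being a manifold at a point is invariant under $\cong$, and a product has this property if and only if every factor has it.

## 3 A local parametrization at regular tensors

This section is devoted to the following theorem. Part (a) describes the fixed-rank set whether or not it is smooth. Parts (b) and (c) decide smoothness and give the dimension.

**Theorem 1** (Local parametrization for arbitrary families) *Let $\mathcal F$ be any family and let $U\in\mathbb M$ be regular. For the nodes $t$ of the tree, put $r_t=\operatorname{rk}_tU$ and*

$$m_t=\prod_{s\text{ son of }t}r_s\prod_{i\in t^\circ}n_i ,$$

*and let*

$$N=m_D+\sum_{t\in\mathcal L\text{ free}}(m_tr_t-r_t^2)+\sum_{\mathcal K}(k_{\mathcal K}-1)(\rho_{\mathcal K}^2-\rho_{\mathcal K}).\tag{3}$$

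(a) *There are products $\mu_{\mathcal K}\in\mathcal A_{\mathcal K}$, given explicitly by (11) below, such that*

$$(\mathbb M,U)\cong\Big(\mathbb R^N\times\prod_{\mathcal K}\mathcal A_{\mathcal K},\ \big(0,(\mu_{\mathcal K})\big)\Big).$$

*The isomorphism and its inverse are rational.*

(b) *$\mathbb M$ is a manifold at $U$ if and only if every $\mathcal A_{\mathcal K}$ is a manifold at $\mu_{\mathcal K}$. Its dimension at $U$ is then $N+\sum_{\mathcal K}\dim_{\mu_{\mathcal K}}\mathcal A_{\mathcal K}$.*

(c) *Write $\rho=\rho_{\mathcal K}$. The set $\mathcal A_{\mathcal K}$ is a manifold at $\mu_{\mathcal K}$*

- *of dimension $\rho^2-\rho$ if $\rho\le2$, if $\rho=3$ and $\mathcal K$ is unordered, or if the algebra is generated by one element;*
- *of dimension $\rho^2-2\rho+c$ if the algebra is semisimple with centre of dimension $c$.*

*Remark 1* For the TT family there are no classes, and $m_{\{1,\dots,i\}}=r_{i-1}n_i$. Then (3) equals (1), and Theorem 1 reduces to the manifold theorem of [14].

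### 3.1 A gauged chart for the tree

We begin with the known cross-free case [8,14,26]. We include a proof because we need a particular gauge and a rational inverse.

Given *components* $C_t\in\mathbb R^{m_t\times r_t}$ for all nodes, where $r_D=1$, define recursively

$$Z_t=\Big(\bigotimes_{s\text{ son of }t}Z_s\otimes I_{V_{t^\circ}}\Big)C_t,\qquad \Psi(C)=Z_D\in V_D.\tag{4}$$

Each unfolding $\Psi(C)_{(t)}$, $t\in\mathcal L$, has $Z_t$ as a left factor.

Let $\mathbb T$ be the set of tensors with rank $r_t$ at every $t\in\mathcal L$. For $U'\in\mathbb T$, let $E_t$ be the column space of $U'_{(t)}$. For each son $s$ of $t$ we have $E_t\subseteq E_s\otimes V_{t\setminus s}$, hence

$$E_t\subseteq\bigotimes_sE_s\otimes V_{t^\circ}.\tag{5}$$

Choosing bases $Z_t^0$ of these spaces for $U'=U$, with $Z_D^0=U$, thus gives components $C_t^0$ of full column rank with $\Psi(C^0)=U$.

**Lemma 3** *For $t\in\mathcal L$ let $\Lambda_t$ be any left inverse of $C_t^0$, and let*

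$$\mathcal X=\{C:\ \Lambda_tC_t=I\text{ for all }t\in\mathcal L\}.$$

*Then $\Psi:(\mathcal X,C^0)\to(\mathbb T,U)$ is an isomorphism with rational inverse.*

*Proof* Put $\Phi_t=\Lambda_t(\bigotimes_s\Phi_s\otimes I)$ for $t\in\mathcal L$. By induction, $\Phi_tZ_t=I$ on $\mathcal X$. Choose $Y_t$ with $U_{(t)}Y_t=Z_t^0$. For all $U'\in V_D$ near $U$, define

$$\beta_t=U'_{(t)}Y_t\big(\Phi_tU'_{(t)}Y_t\big)^{-1},\qquad\beta_D=U',\qquad\chi_t(U')=\Big(\bigotimes_s\Phi_s\otimes I\Big)\beta_t .$$

Since $\Phi_t\beta_t=I$, the map $\chi$ takes values in $\mathcal X$.

Let $U'=\Psi(C)$ with $C\in\mathcal X$ near $C^0$. Its ranks are at most $r_t$ by (4) and at least $r_t$ by closeness to $U$, so $U'\in\mathbb T$. As $Z_t$ is a left factor of $U'_{(t)}$, we get $\beta_t=Z_t$ and $\chi(U')=C$.

Conversely, let $U'\in\mathbb T$ be near $U$. Then $\beta_t$ is a basis of $E_t$. By (5), $\beta_t=(\bigotimes_s\beta_s\otimes I)C_t$ for some $C_t$, and applying $\bigotimes_s\Phi_s\otimes I$ shows $C_t=\chi_t(U')$. Thus $\Psi(\chi(U'))=U'$. □

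The gauge conditions of [14] correspond to $\Lambda_t=\big((C_t^0)^TG_tC_t^0\big)^{-1}(C_t^0)^TG_t$ with $G_t$ positive definite.

### 3.2 The structure imposed by one class

In this subsection we identify the atoms of a class $\mathcal K$ with the points of $[k]=\{1,\dots,k\}$. The first lemma is a form of the structure theory of partitive families [5,6].

**Lemma 4** *Let $\mathcal S\supseteq\mathcal K$ be a collection of nonempty subsets of $[k]$ that contains $S\cap T$, $S\setminus T$ and $S\cup T$ whenever $S,T\in\mathcal S$ cross. Let $\Gamma$ be the graph on $[k]$ whose edges are the two-element members of $\mathcal S$. Then $\mathcal S$ contains $[k]$ and all singletons, and every member of $\mathcal S$ is connected in $\Gamma$.*

*Proof* List $\mathcal K$ so that each member after the first crosses an earlier one. Each then lies in or crosses the union of its predecessors, so $[k]\in\mathcal S$.

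By Lemma 1(a), every set $Y$ with $2\le|Y|<k$ is crossed by some $S\in\mathcal K$. If $Y\in\mathcal S$, it therefore splits into the smaller members $Y\cap S$ and $Y\setminus S$. Starting from $\mathcal K$, we obtain all singletons.

We prove connectedness of $Y\in\mathcal S$ by induction on $|Y|$, the case $|Y|\le2$ being trivial. Let $3\le|Y|<k$. One part of the above splitting has at least two points, so $Y$ has a connected component $Y_0$ with $|Y_0|\ge2$. Suppose $Y_0\neq Y$, and choose $S\in\mathcal K$ crossing $Y_0$.

- If $S$ meets $Y\setminus Y_0$, put $Y'=S\cap Y$. Here $S$ lies in $Y$ or crosses it.
- Otherwise $S$ crosses $Y$, and we put $Y'=Y\setminus S$.

In both cases $Y'\in\mathcal S$ is a proper subset of $Y$ meeting both $Y_0$ and $Y\setminus Y_0$. It is connected by induction, a contradiction. Finally, $[k]$ is connected because the members of $\mathcal K$ are. □

The next lemma is the central step. It shows that crossing rank conditions force an associative law.

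**Lemma 5** *Let $f:V_1\times\cdots\times V_k\to W$ be a multilinear map of finite-dimensional spaces with $\operatorname{rk}_Sf=\rho$ for all $S\in\mathcal K$. Let $u_j\in V_j$ be such that all maps*

$$P_j=f(u_1,\dots,u_{j-1},\,\cdot\,,u_{j+1},\dots,u_k)$$

*have rank at least $\rho$. Then the $P_j$ have a common image $E$ of dimension $\rho$, and $E$ carries an associative product with unit $e=f(u_1,\dots,u_k)$ such that*

$$f(x_1,\dots,x_k)=(P_1x_1)(P_2x_2)\cdots(P_kx_k).\tag{6}$$

*If $\mathcal K$ is unordered, the product is commutative.*

*Conversely, let $E$ be a unital associative algebra of dimension $\rho$, commutative if $\mathcal K$ is unordered, and let $P_j:V_j\to E$ be surjective. Then the map (6) has rank $\rho$ at every $S\in\mathcal K$, at every singleton and at $[k]$.*

*Proof* For the converse, (6) depends on the arguments in such a set $S$ only through the product of their images. This bounds the rank by $\rho$. Inserting preimages of the unit in all slots but one gives equality. We prove the direct assertion in three steps.

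*Step 1: A substitution rule.* For $\emptyset\ne S\subseteq[k]$, consider the linear maps

$$\hat f_S(x)=f(x,\cdot\,),\qquad f_S(x)=f(x,u)$$

on $\bigotimes_{j\in S}V_j$. Here and below, $u$ stands for the vectors $u_j$ in the unspecified slots. For $j\in S$,

$$\operatorname{rk}_Sf=\operatorname{rank}\hat f_S\ge\operatorname{rank}f_S\ge\operatorname{rank}P_j\ge\rho .$$

Call $S$ *tight* if $\operatorname{rk}_Sf=\rho$. In that case

$$\ker\hat f_S=\ker f_S,\qquad\operatorname{im}f_S=\operatorname{im}P_j\quad(j\in S).$$

As $\mathcal K$ is connected, all $P_j$ have the same image $E$, of dimension $\rho$. Moreover, let $S$ be tight and $i\in S$. For every $x$ there is $z\in V_i$ with $P_iz=f_S(x)$, and every such $z$ satisfies

$$\hat f_S(x)=\hat f_S(z\otimes u).\tag{7}$$

*Step 2: Uncrossing.* Let $S,T$ be tight and crossing. A nonempty $Y\subseteq S$ has $\operatorname{rank}f_Y=\rho$, so it is tight as soon as $\ker f_Y\subseteq\ker\hat f_Y$.

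Let $f_{S\cap T}(x)=0$. Then $\hat f_S(x\otimes u)=0$. Inserting an arbitrary $y$ in the slots $T\setminus S$ and $u$ elsewhere gives $f_T(x\otimes y)=0$. Hence $\hat f_T(x\otimes y)=0$ for all $y$, that is, $\hat f_{S\cap T}(x)=0$. So $S\cap T$ is tight.

Let $f_{S\setminus T}(x)=0$, so that again $\hat f_S(x\otimes u)=0$. Fill the slots outside $S\setminus T$ with arbitrary vectors. Rule (7), applied to $T$ and some $i\in T\setminus S$, replaces the entries in $S\cap T$ by $u$ without changing $x$ or the value of $f$. This value is therefore zero, and $S\setminus T$ is tight.

For an elementary tensor $x$ in the slots $S\cup T$, apply (7) first to $S$ and then to $T$, with the same $i\in S\cap T$. This gives $\hat f_{S\cup T}(x)=\hat f_{S\cup T}(z\otimes u)$ for some $z\in V_i$. The right-hand side arises from an element of $\operatorname{im}\hat f_S$ by inserting $u$ in the slots $T\setminus S$. Thus $\operatorname{rank}\hat f_{S\cup T}\le\rho$, and $S\cup T$ is tight.

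Lemma 4 now applies to the tight sets. Since the singletons and $[k]$ are tight,

$$f(x_1,\dots,x_k)=g(P_1x_1,\dots,P_kx_k)$$

for a multilinear $g:E^k\to E$ with $g(e,\dots,x,\dots,e)=x$ in every slot.

*Step 3: The product.* For $i\ne j$, let $\mu_{ij}(x,y)$ be the value of $g$ with $x$ in slot $i$, $y$ in slot $j$ and $e$ elsewhere. Thus $\mu_{ji}(y,x)=\mu_{ij}(x,y)$, and $e$ is a unit for $\mu_{ij}$.

Let $\{i,j\}$ be an edge of the graph $\Gamma$ of tight pairs. By (7), the entries $(x,y)$ in these slots may be replaced by $(\mu_{ij}(x,y),e)$ or by $(e,\mu_{ij}(x,y))$, whatever the other slots contain. In particular $(x,e)$ and $(e,x)$ are interchangeable, so

$$\mu_{il}=\mu_{jl},\qquad\mu_{li}=\mu_{lj}\qquad(l\notin\{i,j\}).\tag{8}$$

For a path $i,j,l$ in $\Gamma$, this gives

$$\mu_{ij}=\mu_{il}=\mu_{jl}=:\mu.\tag{9}$$

Put $x,y,z$ in these three slots and contract the two edges in either order. We obtain $\mu(\mu(x,y),z)=\mu(x,\mu(y,z))$.

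If $\mathcal K$ is ordered, Lemma 4 also applies to the collection of tight intervals. Hence every $\{j,j+1\}$ is tight. By (9), all $\mu_{j,j+1}$ agree, and contraction from left to right gives (6).

If $\mathcal K$ is unordered, then $\Gamma$ is not a path, since otherwise the members of $\mathcal K$, being connected, would be intervals of it. So $\Gamma$ has a vertex of degree at least three or is a cycle.

- If $j$ has distinct neighbours $i,l,p$, then (9) gives $\mu_{jl}=\mu_{ij}=\mu_{jp}=\mu_{lj}$.
- If $\Gamma$ is the cycle $1,\dots,k$, then (9) and (8) give $\mu_{k1}=\mu_{12}=\mu_{13}=\dots=\mu_{1k}$.

In both cases one edge carries a commutative product. By (9) and connectedness, every edge carries this product. Contracting the leaves of a spanning tree one after another gives (6). □

### 3.3 Proof of Theorem 1(a) and (b)

Let $U'\in\mathbb M$ be near $U$. The vectors $u_j$ from the definition of regularity also serve for $U'$. By Lemma 5, $U'$ has rank $\rho_{\mathcal K}$ at the support and at the atoms of each class $\mathcal K$. Thus, near $U$,

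$$\mathbb M=\{U'\in\mathbb T:\ \operatorname{rk}_SU'=\rho_{\mathcal K}\text{ for all classes }\mathcal K\text{ and }S\in\mathcal K\}.$$

Fix a class with support $X$. By Lemma 1(b), the component $C_X$ defines a multilinear map $c:(\mathbb R^\rho)^k\to\mathbb R^\rho$, namely $c(y_1,\dots,y_k)=C_X^T(y_1\otimes\cdots\otimes y_k)$. For $U'=\Psi(C)\in\mathbb T$, the map (2) has the form

$$R\,c\big(Z_{B_1}^Tx_1,\dots,Z_{B_k}^Tx_k\big),$$

with $R$ injective and all $Z_{B_j}^T$ surjective. Hence $\operatorname{rk}_SU'=\operatorname{rk}_Sc$ for $S\in\mathcal K$. The conditions of $\mathcal K$ therefore involve only $C_X$, and different classes constrain different components.

Let $c^0$ belong to $C_X^0$ and put $w_j=(Z_{B_j}^0)^Tu_j$. By regularity, all maps $c^0(w_1,\dots,\cdot,\dots,w_k)$ are invertible. Let $Q=c^0(\cdot,w_2,\dots,w_k)$, and choose in Lemma 3

$$\Lambda_X=Q^{-T}(I\otimes w_2\otimes\cdots\otimes w_k)^T .$$

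The gauge condition at $X$ then reads $c(\cdot,w_2,\dots,w_k)=Q$.

Now apply Lemma 5 to $Q^{-1}c$. A gauged $c$ near $c^0$ satisfies the conditions of $\mathcal K$ if and only if

$$c(y_1,\dots,y_k)=Q\big(y_1\cdot P_2y_2\cdots P_ky_k\big)\tag{10}$$

for a product $\mu\in\mathcal A_{\mathcal K}$ with unit $e=w_1$ and invertible matrices $P_2,\dots,P_k$ with $P_jw_j=e$. These data are recovered from $c$ by

$$P_j=Q^{-1}c(w_1,\dots,\cdot,\dots,w_k),\qquad\mu(x,y)=Q^{-1}c(x,P_2^{-1}y,w_3,\dots,w_k).\tag{11}$$

We let $\mu_{\mathcal K}$ be the product obtained for $c=c^0$.

The matrices $P_2,\dots,P_k$ range over an open subset of an affine space of dimension $(k-1)(\rho^2-\rho)$. A free node $t\in\mathcal L$ contributes an affine space of dimension $m_tr_t-r_t^2$, and the root one of dimension $m_D$. Combining (10), (11) and Lemma 3 proves (a). Part (b) follows from Lemma 2(a). □

### 3.4 Proof of Theorem 1(c)

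The facts needed here are classical, see [10,25], and we recall the arguments.

If $\rho=1$, the set is a point. Let $\rho\ge2$ and suppose that $x$ generates the algebra. Then $e,x,\dots,x^{\rho-1}$ is a basis for all nearby associative products as well. These products are commutative, and they are freely and rationally parametrized by the vectors $x^2,\dots,x^\rho$. This gives dimension $\rho^2-\rho$ and includes the case $\rho=2$.

For a commutative product with basis $e,x,y$, there are unique shifts of $x$ and $y$ by multiples of $e$ after which

$$xy=me,\qquad x^2=pe+\alpha x+\beta y,\qquad y^2=qe+\gamma x+\delta y.$$

Associativity reduces to $(xx)y=x(xy)$ and $(yy)x=y(yx)$, that is, to $(m,p,q)=(\beta\gamma,-\beta\delta,-\alpha\gamma)$. So $\mathrm{Com}_3$ is a graph over the two shifts and $\alpha,\beta,\gamma,\delta$.

Finally, let $A$ be semisimple. Its Hochschild cohomology groups $H^1(A,A)$ and $H^2(A,A)$ vanish [13]. Apply Lemma 2(b) in the affine space of products with unit $e$. Let $g$ be the associator, and let $\psi$ be the orbit map of the group of invertible matrices fixing $e$.

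An element $\nu$ of $\ker g'$ is a 2-cocycle, so $\nu(x,y)=x\xi(y)-\xi(xy)+\xi(x)y$ for a linear map $\xi$. Since $\xi(e)=\nu(e,e)=0$, it is tangent to the orbit. The orbit is thus a neighbourhood of the given product in $\mathrm{Ass}_\rho$, and also in $\mathrm{Com}_\rho$ if $A$ is commutative. All derivations are inner, so the dimension is $(\rho^2-\rho)-(\rho-c)$. □

### 3.5 A parametrization of the tangent space

Differentiating the chart gives the counterpart of [14, Theorem 2]. Write $U[W_t]$ for the tensor obtained from $\Psi(C^0)$ by replacing $C_t^0$ with $W_t$.

**Corollary 1** *Let $U$ be regular and let $\mathbb M$ be a manifold at $U$. Choose a symmetric positive definite matrix $G_t$ for each free $t\in\mathcal L$. The tangent space $\mathcal T_U\mathbb M$ consists of the sums $\sum_tU[W_t]$ in which $W_D$ is arbitrary, $(C_t^0)^TG_tW_t=0$ at the free nodes $t\in\mathcal L$, and at the support of each class*

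$$W_X(y_1,\dots,y_k)=Q\Big(\sum_{j=2}^kz_1\cdots z_{j-1}(\xi_jy_j)z_{j+1}\cdots z_k+\sum_{j=1}^{k-1}\nu(z_1\cdots z_j,z_{j+1})\,z_{j+2}\cdots z_k\Big).$$

*Here $z_1=y_1$, $z_j=P_jy_j$ for $j\ge2$, and the product and the $P_j$ are those of $c^0$. The matrices $\xi_j$ satisfy $\xi_jw_j=0$, and $\nu\in\mathcal T_{\mu_{\mathcal K}}\mathcal A_{\mathcal K}$. All these parameters are uniquely determined by the tangent vector.*

## 4 The fixed-rank set and its tangent space at injective networks

We now allow crossing unfoldings to have different ranks. Let $G$ be a simple graph on $D$ with a bond dimension $q_\epsilon$ on each edge $\epsilon$. Put

$$H_i=\bigotimes_{\epsilon\ni i}\mathbb R^{q_\epsilon},\qquad\Omega=\bigotimes_\epsilon\omega_\epsilon\in\bigotimes_iH_i ,$$

where $\omega_\epsilon\in\mathbb R^{q_\epsilon}\otimes\mathbb R^{q_\epsilon}$ is the identity matrix. An *injective network* is a tensor

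$$U=(A_1\otimes\cdots\otimes A_d)\Omega,\qquad A_i:H_i\to\mathbb R^{n_i}\text{ injective}.\tag{12}$$

Its rank at $S$ is the product of the $q_\epsilon$ over the edges between $S$ and $S^c$.

Vertices and edges, viewed as subsets of $D$, will be called *cells*. We say that $\mathcal F$ *separates* $G$ if for any two disjoint cells there is $S\in\mathcal F$ with one of them in $S$ and the other in $S^c$.

**Theorem 2** *Let $G$ be triangle-free and let $\mathcal F$ separate $G$. Let $U$ be an injective network and $r_S=\operatorname{rk}_SU$. Then $\mathbb M$ is a manifold at $U$ of dimension*

$$\sum_in_i\dim H_i-\sum_\epsilon(q_\epsilon^2-1)-(d-1),\tag{13}$$

*and every tensor in $\mathbb M$ near $U$ is again of the form (12). Every tangent vector has a unique representation*

$$\delta U=\sum_i(A_1\otimes\cdots\otimes W_i\otimes\cdots\otimes A_d)\Omega$$

*subject to the following gauge conditions on $\xi_i=A_i^+W_i$, where $A_i^+$ is the pseudoinverse: $\operatorname{tr}\xi_i=0$ for $i<d$, and for each edge $\epsilon=\{i,j\}$ with $i<j$, the partial trace of $\xi_i$ over all factors other than $\epsilon$ vanishes.*

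*Remark 2* The number (13) is the known dimension of the set of networks (12), see [2]. The new assertion is that the rank conditions alone locally force this form. In this sense Theorem 2 is a local analogue, for networks with loops, of the rank characterization in [14, Theorem 1].

*Proof* After a change of basis in each mode, we may assume that $\mathbb R^{n_i}=H_i\oplus H_i'$ orthogonally, that $A_i$ is the inclusion, and that $\xi_i$ is the $H_i$-part of $W_i$.

Let $\Pi_S$ be the orthogonal projector that acts on the modes in $S$ and projects onto the column space of $U_{(S)}$. It projects each mode $i\in S$ onto $H_i$ and each edge $\epsilon\subseteq S$ onto $\mathbb R\omega_\epsilon$. Near $U$, the rank condition at $S$ is the vanishing of a Schur complement, whose differential at $U$ is $(I-\Pi_S)(I-\Pi_{S^c})$. Let $g$ collect these Schur complements for $S\in\mathcal F$.

Decompose $V_D$ orthogonally into summands $V(J,R)$, where $J\subseteq D$ and $R$ is a set of edges disjoint from $J$, as follows.

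- The modes in $J$ lie in $H_i'$ and the others in $H_i$.
- The edges in $R$ lie in $\omega_\epsilon^\perp$, and the other edges disjoint from $J$ lie in $\mathbb R\omega_\epsilon$.
- An edge with exactly one end in $J$ contributes the unrestricted factor $\mathbb R^{q_\epsilon}$ at its other end.

Call the vertices in $J$ and the edges in $R$ *defects*. On $V(J,R)$, the projector $\Pi_S$ is zero if $S$ contains a defect, and is the identity otherwise. Since $\mathcal F$ separates $G$, the space $\ker g'(U)$ is the sum of those $V(J,R)$ whose defects pairwise intersect.

A vertex in $J$ meets no other defect. Pairwise intersecting edges of a triangle-free graph have a common vertex. The remaining summands are therefore the $V(\{i\},\emptyset)$, and the $V(\emptyset,R)$ with all edges of $R$ at one vertex.

Now vary $A_i$ in (12). The $H_i'$-part of $W_i$ is mapped bijectively onto $V(\{i\},\emptyset)$. Split $\xi_i=\sum_R\xi_{i,R}$ over the sets $R$ of edges at $i$, where $\xi_{i,R}$ is traceless in the factors of $R$ and the identity in the others. The maps $\xi_{i,R}$ correspond bijectively to $V(\emptyset,R)$. So the differential of (12) has image $\ker g'(U)$, and Lemma 2(b) applies.

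The summand $V(\emptyset,\emptyset)$ is reached from all $d$ vertices, and $V(\emptyset,\{\epsilon\})$ from both ends of $\epsilon$. Every other remaining summand is reached from exactly one vertex. The gauge conditions say that $\xi_{i,\emptyset}=0$ for $i<d$ and that $\xi_{i,\{\epsilon\}}=0$ at the smaller end of $\epsilon$. They remove exactly these repetitions, which gives uniqueness and (13). □

## 5 The families for which all fixed-rank sets are manifolds

For trees, the manifold theorem needs no hypothesis on the tensor. We show that this property characterizes them.

**Theorem 3** *Let $\mathcal F$ be any family.*

(a) *Fix mode sizes $n_1,\dots,n_d\ge4$. The sets $\mathbb M_{\underline r}(\mathcal F)$ are manifolds at all their points, for all $\underline r$, if and only if $\mathcal F$ is cross-free.*

(b) *Suppose that $\mathcal F$ is not cross-free. Let $\Sigma$ be the real zero set of finitely many polynomials with integer coefficients, and let $\sigma\in\Sigma$. Then there are mode sizes, all but four equal to one, ranks $\underline r$, a tensor $U$ and an integer $N'$ such that*

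$$(\mathbb M_{\underline r}(\mathcal F),U)\cong(\Sigma\times\mathbb R^{N'},(\sigma,0)).$$

### 5.1 Reduction to order four and proof of Theorem 3(a)

The cross-free case is Lemma 3. Let $S,T\in\mathcal F$ cross. After renumbering, $1\in S\setminus T$, $2\in S\cap T$ and $3\in T\setminus S$. Give the modes $1,2,3,d$ size $\rho$ and all others size one. For $\mu\in\mathrm{Ass}_\rho$, let $U_\mu$ be the tensor of the trilinear map $(x,y,z)\mapsto xyz$, and let $\underline r$ be its ranks.

A member of $\mathcal F$ now matters only through its intersection with $\{1,2,3\}$. Unless this intersection has two elements, the unfolding of $U_\mu$ has maximal rank and imposes an open condition. Near $U_\mu$, we may thus replace $\mathcal F$ by one of

$$\mathcal F_2=\{\{1,2\},\{2,3\}\},\qquad\mathcal F_3=\mathcal F_2\cup\{\{1,3\}\}.$$

The first is an ordered class and the second an unordered one. With $u_j=e$, the tensor $U_\mu$ is regular for $\mathcal F_2$, and also for $\mathcal F_3$ if $\mu$ is commutative. Taking $c^0=U_\mu$, we find that the product (11) is $\mu$ itself.

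Let $\rho=4$, with basis $e,x,y,z$, and let all products of $x,y,z$ vanish under $\mu$. We claim that neither $\mathrm{Ass}_4$ nor $\mathrm{Com}_4$ is a manifold at $\mu$. Both contain the curve that changes only $xx$ to $\tau y$, and the curve that changes only $yy$ to $\tau z$. A manifold would also contain a smooth curve whose velocity is the sum of these two velocities. On it,

$$xx=\tau y+O(\tau^2),\qquad yy=\tau z+O(\tau^2),$$

and the other products of $x,y,z$ are $O(\tau^2)$. The $e$-components of $xx$ and $xy$ do not contribute to the $z$-component of $(xx)y-x(xy)$. This component is therefore $\tau^2+O(\tau^3)$, contradicting associativity. By Theorem 1(b), the fixed-rank set is not a manifold at $U_\mu$.

For arbitrary sizes $n_i\ge4$, let $\iota$ pad a tensor with zeros and let $\pi$ extract the corresponding subtensor. The map $\iota$ preserves all ranks. The map $\pi$ does not increase ranks, and near $\iota U_\mu$ the ranks of its values are at least $\underline r$. So both maps locally respect the fixed-rank sets, and $\pi\iota=\mathrm{id}$. By Lemma 2(a), $\mathbb M$ is not a manifold at $\iota U_\mu$. □

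### 5.2 Proof of Theorem 3(b)

We encode a configuration of points and lines in a triangular algebra, a device familiar from representation theory. For $\mathcal F_3$ we also have to control the third unfolding.

The first lemma is a parametrized form of the classical lifting of idempotents. Let $(A,\mu)$ be an associative algebra of dimension $\rho$ with orthogonal idempotents $e_1,\dots,e_q$ summing to the unit $e$. Put $A_{ij}=e_iAe_j$, and assume $A_{ii}=\mathbb Re_i\neq0$. Let $\mathcal Y\subseteq\mathrm{Ass}_\rho$ consist of the products for which left and right multiplication by each $e_i$ is the same as for $\mu$.

**Lemma 6** *There is an integer $b$ with $(\mathrm{Ass}_\rho,\mu)\cong(\mathbb R^b\times\mathcal Y,(0,\mu))$. Under this isomorphism, each algebra is isomorphic to its component in $\mathcal Y$.*

*Proof* Put $a=\sum_ii\,e_i$ and $A_0=\operatorname{span}\{e_i\}$. Let $\mathcal H$ be the affine space of linear maps $h:A\to A$ with $he=e$ and $ha\in A_0$ whose diagonal blocks on the spaces $A_{ij}$, $i\ne j$, are identities. We construct a local inverse of

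$$\mathcal H\times\mathcal Y\ni(h,\nu)\mapsto h^{-1}\nu(h\,\cdot,h\,\cdot)\tag{14}$$

at $(I,\mu)$.

For a bilinear product $\mu'$ near $\mu$, take the spectral projector of $\mu'(a,\cdot)$ for the disc of radius $1/2$ around $i$, and apply it to $e$. The resulting vector $e_i'$ is analytic in $\mu'$ and equals $e_i$ at $\mu$. Define a linear map $g$ by $ge_i=e_i'$ and $gx=\mu'(\mu'(e_i',x),e_j')$ for $x\in A_{ij}$, $i\ne j$. It is close to $I$. Let $h=\Delta g^{-1}$, where $\Delta$ is the identity on $A_0$ and, on each $A_{ij}$ with $i\ne j$, the inverse of the corresponding diagonal block of $g^{-1}$. Then $h$ is analytic in $\mu'$.

Suppose $\mu'\in\mathrm{Ass}_\rho$. The $e_i'$ are then polynomials in $a$, and they are orthogonal idempotents with sum $e$. The projectors onto $A_{ij}'=e_i'Ae_j'$ are close to those onto $A_{ij}$ and thus have the same ranks. In particular $ae_i'\in A_{ii}'=\mathbb Re_i'$, so $a$ lies in the span of the $e_i'$. The map $h$ sends $e_i'$ to $e_i$ and $A_{ij}'$ onto $A_{ij}$. Hence $h\in\mathcal H$, and $h$ transports $\mu'$ to a product in $\mathcal Y$.

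Conversely, let $\mu'$ be the image under (14) of a pair $(\tilde h,\tilde\nu)$ near $(I,\mu)$. Then $\tilde ha=\sum\lambda_ie_i$ with $\lambda_i$ near $i$. So $e_i'=\tilde h^{-1}e_i$ and $A_{ij}'=\tilde h^{-1}A_{ij}$. Thus $h\tilde h^{-1}$ fixes the $e_i$ and preserves the $A_{ij}$. The normalization of the diagonal blocks forces $h=\tilde h$. □

We use the following theorem of Lee and Vakil [20, Theorem 1.3, in the form given in Sect. 2.1 there]. An *incidence scheme* parametrizes distinct labelled points and lines of the projective plane. Four of the points form the standard frame, and for each point and each line either incidence or non-incidence is prescribed.

> For every affine scheme $\mathcal Z$ of finite type over $\mathbb Z$ and every closed point of $\mathcal Z$, some incidence scheme is isomorphic to an open subscheme of $\mathcal Z\times\mathbb A^s$, for some $s$, whose image in $\mathcal Z$ contains that point.

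These images are open, so they cover $\mathcal Z$. Let $\mathcal Z$ be defined by the equations of $\Sigma$. For one of the incidence schemes, the fibre over $\sigma$ is a nonempty open subset of $\mathbb A^s_{\mathbb R}$ and thus has a real point.

Represent this real configuration by nonzero vectors $v_p^0\in\mathbb R^3$ for the points and $w_l^0\in\mathbb R^3$ for the lines. Write $p\sim l$ if $\langle v_p^0,w_l^0\rangle=0$, and let

$$\mathcal I=\{(v,w):\ \langle v_p,w_l\rangle=0\text{ whenever }p\sim l\}.$$

Distinctness and non-incidence are open conditions. Four points near the standard frame are moved onto it by a unique projectivity, which depends analytically on them. Locally, $\mathcal I$ therefore differs from the real points of the incidence scheme only by this projectivity and by the scalings of the vectors. Hence, for some $s'$,

$$(\mathcal I,(v^0,w^0))\cong(\Sigma\times\mathbb R^{s'},(\sigma,0)).\tag{15}$$

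Now take one idempotent for each point $p$ and each line $l$, and two further ones labelled $\alpha$ and $o$. Let

$$A_{\alpha o}=\mathbb R^3,\qquad A_{\alpha p}=A_{po}=A_{ol}=A_{\alpha l}=\mathbb R,\qquad A_{pl}=\mathbb R\ \text{ if }p\not\sim l,$$

and let all other $A_{ij}$ with $i\ne j$ be zero. On $A=\bigoplus A_{ij}$, consider products that map $A_{ij}\times A_{jm}$ to $A_{im}$, vanish on all other pairs, and for which the $e_i$ act as the corresponding projectors. Such a product is given by the following data.

| Indices $(i,j,m)$ | Structure constants |
|---|---|
| $(\alpha,p,o)$ | $v_p\in\mathbb R^3$ |
| $(\alpha,o,l)$ | $w_l\in\mathbb R^3$ |
| $(\alpha,p,l)$ with $p\not\sim l$ | $b_{pl}\in\mathbb R$ |
| $(p,o,l)$ with $p\not\sim l$ | $c_{pl}\in\mathbb R$ |

Associativity is automatic except along the chains $\alpha,p,o,l$. Thus $\mathcal Y$ is defined by

$$\langle v_p,w_l\rangle=0\quad(p\sim l),\qquad\langle v_p,w_l\rangle=b_{pl}c_{pl}\quad(p\not\sim l).$$

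Let $\mu$ be the solution with $v=v^0$, $w=w^0$ and all $c_{pl}=1$. Near $\mu$ the $b_{pl}$ can be eliminated, so $\mathcal Y$ is locally the product of $\mathcal I$ with a Euclidean space. Theorem 1(a), Lemma 6 and (15) prove the assertion for $\mathcal F_2$, with $U=U_\mu$.

For $\mathcal F_3$ it suffices to show that $\operatorname{rk}_{\{1,3\}}$ is constant near $U_\mu$ on the fixed-rank set of $\mathcal F_2$. By (10) and Lemma 6, each tensor there arises, by invertible maps in the four modes, from some $U_\nu$ with $\nu\in\mathcal Y$ near $\mu$. The rank in question is the dimension of the span of the maps $y\mapsto xyz$. It equals

$$\sum_{h,i,j,m}\operatorname{rank}\big(A_{hi}\otimes A_{jm}\to\operatorname{Hom}(A_{ij},A_{hm})\big).$$

Consider a term in which all spaces are nonzero.

- If it has at most two distinct indices, it does not depend on $\nu$.
- If it has three, it is an unfolding of one of $v_p,w_l,b_{pl},c_{pl}$. These are nonzero near $\mu$, so the rank is one.
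- If it has four, it is the scalar $\langle v_p,w_l\rangle$, which near $\mu$ vanishes exactly when $p\sim l$.

The sum is therefore locally constant. □

## 6 Examples of manifolds defined by crossing unfoldings

**Canonical format and its limits.** Let $A$ be a commutative unital algebra of dimension $\rho$. Let $\pi_i:\mathbb R^{n_i}\to A$ be surjective for $i<d$, and let $\kappa:A\to\mathbb R^{n_d}$ be injective. The tensor

$$U(x_1,\dots,x_{d-1})=\kappa(\pi_1x_1\cdots\pi_{d-1}x_{d-1})\tag{16}$$

has rank $\rho$ at every nonempty $S\subseteq D\setminus\{d\}$. Choosing preimages of the unit for the $u_j$ shows that $U$ is regular for every family, with all algebras isomorphic to $A$.

For $A=\mathbb R^\rho$, (16) describes the tensors of canonical rank $\rho$ whose factors are linearly independent in each mode. For $A=\mathbb R[x]/(x^2)$, it gives the limits of rank-two tensors that make best approximation in the canonical format ill-posed [7]. By Theorem 1, the fixed-rank set of every family is a manifold at tensors of both kinds.

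For $d\ge4$ and the family of the $d-2$ pairs $\{i,i+1\}$, $i\le d-2$, the dimension is $\rho(\sum_in_i-d+1)$ in both cases. For $A=\mathbb R^\rho$, all nearby algebras are isomorphic to $A$ by Sect. 3.4. These $d-2$ matrix ranks thus locally characterize canonical rank $\rho$.

**Tensor rings.** The same family of pairs separates the cycle on $d\ge4$ vertices. By Theorem 2, it locally characterizes injective tensor rings with arbitrary bond dimensions. If all bond dimensions equal $q$, the ring has the form (16) with the noncommutative algebra $A=\mathbb R^{q\times q}$ and is regular for this family. Theorems 1 and 2 then both give the dimension $q^2\sum_in_i-dq^2+1$.

**PEPS.** Let $G$ be a rectangular grid, and let $\mathcal F$ consist of the cuts between consecutive rows and between consecutive columns. Two disjoint cells have disjoint row ranges or disjoint column ranges, so $\mathcal F$ separates $G$. The row cuts define a TT manifold whose modes are whole rows, and the column cuts define a second one. By Theorem 2, near an injective PEPS (projected entangled pair state), the PEPS with the same bond dimensions are exactly the intersection of these two TT manifolds. On a grid of dimension $p$, the same holds with $p$ TT manifolds.

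## 7 Conclusion

The local parametrization of the TT manifold extends to every family of unfoldings at regular tensors, where each class of crossing unfoldings adds one algebra structure to the gauged components. For separating families, the manifold property and a gauged tangent space also hold at injective networks on triangle-free graphs. Projection onto the tangent space, as in [14, Sect. 6], is therefore locally well defined at these networks and at the smooth regular tensors.

These statements are local, and they do not cover every tensor of a crossing family. Theorem 3 shows that no unconditional manifold theorem is possible there: for mode sizes at least four, tree formats are the only families whose fixed-rank sets are always manifolds.
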